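# A Sharp Threshold for Equilibria in Decentralized Protection against SIS Epidemics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the protection game of Trajanovski, Hayel, Altman, Wang and Van Mieghem, each node either buys immunity or pays in proportion to its mean-field SIS infection probability. On a complete graph this is a potential game. We ask how far its equilibrium theory extends to other undirected, unweighted graphs with identical players.

For cheap protection, the answer changes at the spreading rate $\tau_c=(2+\sqrt5)^{-1/2}\approx0.4859$. For each $\tau>\tau_c$ there is a price below which every graph has a pure equilibrium. For each $\tau<\tau_c$, pure equilibria fail to exist at arbitrarily low prices, on graphs with a single cycle. For every fixed $\tau\le3/7$ and every fixed positive price below the infection cost, deciding whether a pure equilibrium exists is NP-hard. In the same range, finding a mixed equilibrium to a sufficiently small constant accuracy is PPAD-hard. Both hardness results hold on graphs of bounded degree.

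## I. Introduction

In the Susceptible Infected Susceptible (SIS) model, a virus crosses each link at rate $\beta$ and infected nodes recover at rate $\delta$. The N-intertwined mean-field approximation (NIMFA) [2] assigns each node a stationary infection probability, which depends on the graph and on $\tau=\beta/\delta$.

Trajanovski *et al.* [1] built an investment game on this model. A node either pays $C$ and leaves the epidemic, or pays $H$ times its infection probability. For complete graphs they found a potential function, characterized the equilibria and proposed a learning algorithm. They also studied complete bipartite graphs and cliques joined at a core node. They stress that their analysis needs these classes to be preserved when investing nodes are deleted.

One might expect this restriction to be only technical. Links are symmetric, the players are identical, and an investment can only reduce the others' incentive to invest. In several related games with these features, a pure equilibrium exists on every graph. We show that this game behaves differently, because an undirected chain of unprotected nodes can carry influence almost entirely in one direction.

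Write $q=C/H$ for the price of protection. Our contributions are as follows.

1. For $\tau<\tau_c=(2+\sqrt5)^{-1/2}$, we construct trees with two terminals in which the forward influence exceeds the backward influence by any prescribed factor.
2. We prove that $\tau_c$ is the exact threshold above which sufficiently cheap protection guarantees a pure equilibrium on all graphs. The single value $\tau=\tau_c$ is not settled.
3. For every fixed $\tau\le3/7$ and $q\in(0,1)$, we prove NP-hardness of pure equilibrium existence and PPAD-hardness of approximate mixed equilibria. The accuracy and the degree bound depend only on $\tau$ and $q$.

Section II discusses earlier work. Section III describes the epidemic and the trees that we use. Section IV establishes the threshold, Section V gives the hardness results, and Section VI concludes. The proofs are in Appendices A, B and C.

## II. Related work

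Pure equilibria exist on every graph in the inoculation game of Aspnes *et al.* [4]. Kumar *et al.* [5] lose existence in a generalization with individual costs and a limit on how far the virus travels.

For SIS epidemics, Saha *et al.* [6] let costs depend on whether a spectral radius exceeds the epidemic threshold, and show that pure equilibria always exist. The greedy equilibrium in our Theorem 1(a) is of their type. Hota and Sundaram [7] obtain existence in a population game based on the degree-based approximation. Neither model uses the node-level probabilities of [1].

Binary public goods games with decreasing best responses have pure equilibria on undirected graphs, even with link weights [8]. On directed graphs their mixed equilibria are PPAD-hard to find [9], [10]. The last step of our reduction follows that line of work and uses the Pure-Circuit problem [11]. Our task is to create the directions and the individual thresholds, since the game supplies neither. The principle that nonlinearity and asymmetry together can rectify transport is familiar in physics [18].

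The constant $\sqrt{2+\sqrt5}$ comes from spectral graph theory. Hoffman [13] found the limit points of spectral radii below it. Shearer [14] showed that every larger number is a limit point, by attaching leaves greedily to a path. Our Propositions 2 and 4 adapt his construction. Our existence result relies on Jiang and Polyanskii [15] and on the classification in [16], [17].

## III. SIS epidemics on networks

### A. The steady state

Graphs are finite, simple and undirected unless stated otherwise, and $\rho(G)$ is the spectral radius of $G$. Put

$$\lambda=\frac1\tau,\qquad\lambda^*=\sqrt{2+\sqrt5},\qquad\varphi(x)=\frac{x}{\lambda+x},\qquad\psi(v)=\varphi^{-1}(v)=\frac{\lambda v}{1-v}.$$

The metastable NIMFA state, or *steady state*, is the greatest solution in $[0,1)^V$ of

$$\psi(v_i)=\sum_{j\sim i}v_j.\tag{1}$$

We also allow some nodes to be *clamped* at values in $[0,1]$. Then (1) is imposed only at the remaining, *free*, nodes. Deleting a node is the same as clamping it at $0$. A nonnegative vector $w$ with the prescribed clamped values is a *subsolution* if $w_i\le\varphi(\sum_{j\sim i}w_j)$ at all free nodes. It is a *supersolution* if the reverse inequalities hold. The following facts are standard [2], [3].

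**Proposition 1.**

(a) The steady state lies above every subsolution, and below every supersolution that is positive at the free nodes.

(b) It does not decrease when nodes or links are added or clamped values are raised. Multiplying all clamped values by $\sigma\ge1$ multiplies it by at most $\sigma$.

(c) Clamping nodes at their steady-state values leaves it unchanged.

(d) On a connected graph $G$ without clamped nodes, it is positive if $\rho(G)>\lambda$ and zero otherwise.

### B. Critical caterpillars

For the rest of this section let $\lambda>\lambda^*$. Define $\theta\in(0,1)$ and $\mu$ by

$$\theta+\frac1\theta=\lambda,\qquad\mu=\frac1{\lambda(1/\theta-\theta)}=\frac1{\lambda\sqrt{\lambda^2-4}}.$$

The condition $\lambda>\lambda^*$ says exactly that $\mu<1$.

A *caterpillar* is a path, called its spine, with $r_k\ge0$ leaves attached to spine node $k$. If each leaf gets $1/\lambda$ times the value of its neighbor, the linearization of (1) at zero becomes

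$$y_{k-1}+y_{k+1}=(\lambda-r_k/\lambda)\,y_k.\tag{2}$$

Define the *coordinate* $x_k$ of a positive solution by $y_{k+1}/y_k=(1-x_k)\theta+x_k/\theta$. For $x_{k-1}\in[0,1]$, equation (2) reads

$$x_k=T(x_{k-1})-r_k\mu,\tag{3}$$

where $T$ multiplies the odds $x/(1-x)$ by $\theta^{-2}$, and $T(1)=1$. Let $\bar x=\theta/(1+\theta)$ if $\lambda\ge7/3$, and $\bar x=(1-\mu)/2$ otherwise.

**Proposition 2.** For every $x_0\in(0,\bar x)$ there is a bounded sequence of leaf numbers $r_1,r_2,\ldots$ such that the solution of (2) with $y_0=1$ and initial coordinate $x_0$ has $x_k>0$ for all $k$, and

$$0<\inf_{k\ge1}y_k\le\sup_{k\ge1}y_k<1.$$

We call such a pair $(r,y)$ a *profile*.

### C. One-way channels

Fix a profile. A *channel* is a caterpillar with spine $0,1,\ldots,\ell+1$ in which node $k$ carries $r_k$ leaves for $1\le k\le n$. Node $0$ is the *sender*, node $\ell+1$ is the *receiver*, and all other nodes are *inner* nodes. Optionally, one *extra leaf* is attached to the spine at a fixed distance $m\ge1$ from the receiver. There are no other leaves.

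Let $\hat y_0,\hat y_1,\ldots$ be the decaying solution of (2), with $\hat y_0=1$, on a half-line that starts at the receiver and carries only the extra leaf. It is positive because $\mu<1$. Without the extra leaf, $\hat y_j=\theta^j$. With it, we require $\hat y_m<1$.

Let $v(s,t)$ be the steady state with the sender clamped at $s$ and the receiver at $t$. Split the values next to the terminals as

$$v_1(s,t)=P(s)+B(s,t),\qquad v_\ell(s,t)=R(t)+F(s,t),$$

where $P(s)=v_1(s,0)$ and $R(t)=v_\ell(0,t)$. Thus $F$ is the forward influence and $B$ is the backward influence, with $F(0,t)=B(s,0)=0$. Put $\omega=v_\ell(1,0)>0$.

**Proposition 3.** There are $\kappa\in(2/\lambda,1)$ and $c\in(0,1)$, depending only on $\lambda$, the profile and $m$, with the following property. Given $s_0,\eta\in(0,1)$, take $n$ sufficiently large and then $\ell$ sufficiently large. Then for all $s,t\in[0,1]$:

(a) Every inner node has value at most $\kappa\max(s,t)$. Moreover $P(s)\le y_1s$, $R(t)\le(\hat y_1+\eta)t$ and $\omega\le\eta$.

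(b) If $s\ge s_0$, then
$$cs\,\omega\le F(s,t)\le\omega,\qquad0\le B(s,t)\le\eta\,\omega.$$

Informally, the first part of the channel is almost critical. The infection that leaves it depends on whether the sender is infected, but hardly on how strongly. Linear response is symmetric, so this insensitivity also blocks weak signals coming back from the receiver.

### D. Tuners

The last building block adjusts the infection pressure on a node to any precision.

**Proposition 4.** Let $\lambda\ge7/3$, $q\in(0,1)$, $Z\ge\theta q$ and $\zeta>0$. There is a finite rooted tree, called a *tuner*, with the following property. When the root is clamped at $q$, the values of its neighbors sum to a number in $[Z-\zeta,Z]$, and every non-root node has value at most $(\theta+1/\lambda)q$.

Here $\theta+1/\lambda<1$, because $\lambda\ge7/3$ gives $\theta<4/7$.

## IV. Game model with cheap protection

Every node is a player, and we scale costs so that $H=1$. Let $U$ be the set of nodes that do not invest, and $v(U)$ the steady state of the subgraph induced on $U$. A node outside $U$ pays $q$, and a node $i\in U$ pays $v_i(U)$.

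**Definition 1.** The set $U$ is a *pure equilibrium* if $v_i(U)\le q$ for all $i\in U$ and $v_j(U\cup\{j\})\ge q$ for all $j\notin U$.

Let $2<\alpha_2<\alpha_3<\cdots$ be the limit points of graph spectral radii in $(2,\lambda^*)$. They increase to $\lambda^*$ [13].

**Theorem 1.** Let $\tau_c=1/\lambda^*$.

(a) If $\tau>\tau_c$, there is $q_0(\tau)>0$ such that every graph has a pure equilibrium at every price $0<q<q_0(\tau)$. For fixed $\tau$ with $1/\tau\notin\{\alpha_2,\alpha_3,\ldots\}$, a greedy algorithm finds one in polynomial time.

(b) If $0<\tau<\tau_c$, then for every $q_0>0$ there are a price $q\in(0,q_0)$ and a connected graph with exactly one cycle that has no pure equilibrium at that price.

The graph in (b) has three special nodes, joined in a ring by channels. No other node ever wants to invest, and each special node wants to do the opposite of its predecessor. In particular, this game has no ordinal potential, and no procedure can converge to a pure equilibrium on it.

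## V. Game model at an arbitrary price

As in [1], mixed strategies are independent, and a player pays the expectation of its cost over the realized set $U$.

**Definition 2.** A strategy profile is an *$\varepsilon$-equilibrium* if no player can lower its expected cost by more than $\varepsilon$ by deviating.

### A. Simulating a directed graph

Take a loopless digraph with in-degrees and out-degrees at most $2$ and total degrees at most $3$. Call its vertices *hubs*, and label each one *ordinary* or *sensitive*. Replace each arc by a channel whose sender is the tail and whose receiver is the head. Make each hub the root of its own tuner. In the resulting undirected graph, call the nodes other than hubs *relays*.

In a strategy profile, let $p_i$ be the probability that hub $i$ does not invest. Let $\hat p_i$ be the probability that at least one of its in-neighbors does not invest.

**Proposition 5.** Fix $0<\tau\le3/7$ and $q\in(0,1)$. There are rationals $0<\pi_1<\pi_2<1/2$ and $\varepsilon>0$, one channel, and one tuner for each combination of label, in-degree and out-degree, such that the following hold for every such digraph.

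(a) A relay saves more than $\varepsilon$ by not investing, whatever the others do.

(b) In a pure profile in which no relay invests, a hub strictly prefers to invest if some in-neighbor does not invest. Otherwise it strictly prefers not to invest.

(c) Every $\varepsilon$-equilibrium satisfies these implications:

| Hub $i$ | $p_i\ge1-\pi_1$ if | $p_i\le\pi_1$ if |
|---|---|---|
| ordinary | $\hat p_i\le2\pi_2$ | $\hat p_i\ge1-\pi_2$ |
| sensitive | $\hat p_i\le\pi_1$ | $\hat p_i\ge\pi_2$ |

### B. Pure and mixed strategies

**Theorem 2.** Fix $0<\tau\le3/7$ and $q\in(0,1)$. There are constants $\varepsilon>0$ and $\Delta$ such that the following hold for graphs of maximum degree at most $\Delta$.

(a) Some connected graph with exactly one cycle has no pure $\varepsilon$-equilibrium.

(b) It is NP-hard to distinguish planar graphs that have a pure equilibrium from planar graphs that have no pure $\varepsilon$-equilibrium.

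(c) Finding a mixed $\varepsilon$-equilibrium is PPAD-hard.

The range of prices cannot be enlarged. For $q\ge1$ it is an equilibrium for nobody to invest, and for $q=0$ it is an equilibrium for everybody to invest.

Part (c) also limits learning. No rule that can be simulated in randomized polynomial time reaches an $\varepsilon$-equilibrium with high probability on all these graphs, unless every problem in PPAD has a randomized polynomial-time algorithm.

## VI. Conclusions

The restriction to special topologies in [1] cannot be removed in general, even for identical players on sparse graphs. For cheap protection, existence of pure equilibria extends to all graphs above $\tau_c$ and fails below it. For $\tau\le3/7$, existence fails at every price in $(0,1)$, and mixed equilibria are hard to find.

We have not estimated $\varepsilon$ or the size of the channels, and the results concern the mean-field game only. We leave open existence at $\tau=\tau_c$, the complexity for $3/7<\tau\le\tau_c$, and the behavior at prices above $q_0(\tau)$ when $\tau>\tau_c$.

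## Appendix A. Proofs of the propositions on the epidemic

### Proposition 1

The map $w\mapsto(\varphi(\sum_{j\sim i}w_j))_i$ is monotone. Its iterates from the all-ones vector decrease to the greatest fixed point and stay above every subsolution.

Let $w$ be a positive supersolution, and suppose that $\sigma=\max_iv_i/w_i>1$. At a maximizing node,
$$v_i\le\varphi\Big(\sigma\sum_{j\sim i}w_j\Big)<\sigma\varphi\Big(\sum_{j\sim i}w_j\Big)\le\sigma w_i,$$
which is a contradiction. This proves (a).

For (b), the old steady state, extended by zeros, is a subsolution of the enlarged problem. The steady state of the scaled problem, divided by $\sigma$, is a subsolution of the original one. For (c), the steady state solves the clamped problem, and any greater solution would be a subsolution of the original problem.

For (d), if $\rho>\lambda$, a small multiple of the Perron vector is a subsolution. Conversely, a nonzero solution is positive and satisfies $Av>\lambda v$, where $A$ is the adjacency matrix. This forces $\rho>\lambda$. ∎

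### Proposition 2

By (3), we can build the profile by two moves on the state $(x,y)$.

- A *step* goes to the next spine node. It replaces $x$ by $T(x)$ and multiplies $y$ by $(1-x)\theta+x/\theta\in[\theta,1/\theta]$. It multiplies $xy$ by $1/\theta$ and preserves $y^2x(1-x)$.
- A *leaf* replaces $x$ by $x-\mu$ and keeps $y$.

We claim that there are an interval $X=[\gamma,\bar x-\gamma]\ni x_0$ with $\gamma>0$, an integer $M$ and a number $\kappa_0<1$ such that both of the following can be done while keeping $x\ge\gamma$.

(i) From any $x\in[\gamma,1)$, reach $X$ using at most $M$ steps.

(ii) From any $x\in X$, start with a step and return to $X$ using at most $M$ steps, with every new value of $y$ at most $\kappa_0$ times the initial one.

*Case $\lambda\ge7/3$.* The inequality $\theta+1/\lambda<1$ is equivalent to $\mu<\bar x$. Choose $\gamma$ so small that $X$ has length at least $\mu$. Then leaves alone give (i). A step from $X$ multiplies $y$ by a factor bounded below $1$, since that factor equals $1$ at $\bar x$. One step followed by (i) gives (ii).

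*Case $\lambda^*<\lambda<7/3$.* Here $1/3<\mu<1$. The odds of $(1+\mu)/2$, divided by the odds of $\mu$, equal
$$1+1/\mu=1+\theta^{-2}-\theta^2>\theta^{-2}.\tag{4}$$
So for small $\gamma$, a step cannot jump over $J=X+\mu=[\mu+\gamma,(1+\mu)/2-\gamma]$. From any $x\in[\gamma,\max J]$, boundedly many steps therefore lead into $J$, and one leaf then leads into $X$. If $x>\max J$, we first use one leaf. This gives a point of $[\gamma,\max J]$, because $1-\mu<\max J$ for small $\gamma$. This proves (i).

Now start at $x\in X$. Then $x<(1-\mu)/2<\mu$, so at least one step is needed to reach a point $x'\in J$. We have $x+2\gamma\le x'\le1-x-2\gamma$. Hence the total factor $\sqrt{x(1-x)/(x'(1-x'))}$ applied to $y$ is bounded below $1$. By (2), $y$ is convex along these at most $M$ steps, so the intermediate factors are bounded below $1$ too. This proves (ii).

Put $h=\theta^{M+1}\kappa_0$. Starting from $(x_0,1)$, repeat the following rule. If $y\ge h$, apply (ii). If $y<h$, take steps until $y\ge h$ and then apply (i).

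Every round starts with $x\in X$ and $\theta^Mh\le y\le1$. During the initial steps of a round of the second kind, $xy$ grows geometrically from at least $\gamma\theta^Mh$. So these steps end, and they end with $y<h/\theta$. Consequently $\gamma\theta^Mh\le y_k\le\kappa_0$ for all $k\ge1$. Finally, $x_k>0$ implies $r_k<1/\mu$. ∎

### Proposition 3

Let $A$ be the adjacency matrix of the inner nodes, and let $e_k$ denote unit vectors. The notation $o(1)$ refers to $\ell\to\infty$ with $n$ fixed.

*Step 1: part (a).* Let $a$ solve (2) along the channel with $a_0=0$ and $a_1=1$. The Wronskian $a_{k+1}y_k-a_ky_{k+1}$ equals $1$ for $0\le k\le n$. Hence $a_1,\ldots,a_{n+1}$ are positive, and $a_{n+1}/a_n>y_{n+1}/y_n>\theta$.

Along the bare path that follows, the ratio $a_{k+1}/a_k$ stays above $\theta$ and tends to $1/\theta$. Thus $a_{\ell+1}\to\infty$ and $a_{\ell+1-j}/a_{\ell+1}\to\hat y_j$ for each fixed $j$. For large $\ell$, the vector $h=a/a_{\ell+1}$, extended to the leaves, is positive at inner nodes and satisfies $(\lambda-A)h=e_\ell$. It follows that $\rho(A)<\lambda$, so $(\lambda-A)^{-1}$ is nonnegative.

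Put $g=(\lambda-A)^{-1}e_1$. By symmetry, $g_\ell=h_1=o(1)$. Let $Y$ solve (2) along the channel with $Y_0=1$ and $Y_1=y_1$. It agrees with $y$ up to index $n+1$, and $Y_{\ell+1}>0$ for large $\ell$ by the argument used for $a$. Since $g=Y-Y_{\ell+1}h$, we get $g_k\le y_k$ for $k\le n$.

From $\psi(v)\ge\lambda v$ we obtain
$$v(s,t)\le sg+th.\tag{5}$$
This gives the bounds on $P$, $R$ and $\omega$, and also $v(0,0)=0$.

It remains to bound $g+h$, which has value $1$ at both terminals. At spine nodes $1\le k\le n$ it is at most $y_k+o(1)$. At the spine node carrying the extra leaf it is at most $\hat y_m+o(1)$, because $g$ is at most $\lambda^{m-1}g_\ell$ there. Every other inner node has degree at most $2$, so its value is at most $2/\lambda$ times the largest neighboring value. Considering an inner node at which $g+h$ is largest, we see that any $\kappa$ strictly between $\max\{\sup_{k\ge1}y_k,\hat y_m,2/\lambda\}$ and $1$ works. The term $\hat y_m$ is omitted if there is no extra leaf.

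*Step 2: differences of solutions.* Let $v,u$ be two steady states whose sender values differ by $s'$ and whose receiver values differ by $t'$. Subtracting their equations gives
$$(D-A)(v-u)=s'e_1+t'e_\ell,\qquad D=\operatorname{diag}\frac{\lambda}{(1-v_i)(1-u_i)}.$$
The matrix $(D-A)^{-1}$ is symmetric. By its Neumann series, it is nonnegative and entrywise nonincreasing in $D$. Write $\Gamma[v,u]$ for its $(1,\ell)$ entry. Then
$$F(s,t)=s\,\Gamma[v(s,t),v(0,t)]\le s\,\Gamma[v(s,0),0]=v_\ell(s,0)\le\omega,$$
and
$$0\le B(s,t)=t\,\Gamma[v(s,t),v(s,0)]\le\Gamma[v(s,0),v(s,0)].\tag{6}$$

*Step 3: the lower bound on $F$.* Let $W$ consist of the spine nodes $n+1,\ldots,\ell$ and the extra leaf. It induces a path with at most one pendant leaf, so $\rho(A_W)\le\lambda^*$. Indeed, at $\lambda=\lambda^*$ the sequence $\theta^{|k|}$ is a positive solution of (2) on the infinite path with one leaf at $0$. Hence $G=(\lambda-A_W)^{-1}$ is positive definite, with diagonal entries at most $1/(\lambda-\lambda^*)$.

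Let $v=v(s,t)$. Summing (1) over $W$ gives $\lambda\sum_Wv_i\le2\sum_Wv_i+3$, so $\sum_Wv_i\le3/(\lambda-2)$. Take $D$ for the pair $v(s,t),v(0,t)$, restricted to $W$. Degrees in $W$ are at most $3$, so $1/(1-v_i)\le5/2$ and $D_{ii}-\lambda\le13\lambda v_i$. The inequality $\det(I+E)\le e^{\operatorname{tr}E}$ for positive semidefinite $E$ now gives
$$\frac{\det(D-A_W)}{\det(\lambda-A_W)}\le\exp\sum_{i\in W}(D_{ii}-\lambda)G_{ii}\le\exp\frac{39\lambda}{(\lambda-2)(\lambda-\lambda^*)}=:\frac1{2c}.$$

By Cramer's rule, the $(\ell,n+1)$ entry of $(D-A_W)^{-1}$ is $d/\det(D-A_W)$. Here $d$ is the entry of $D$ at the extra leaf, or $1$ if there is none. This matrix entry is therefore at least $2c\,G_{\ell,n+1}$. The equations on $W$ then yield
$$F(s,t)\ge2c\,G_{\ell,n+1}\big(v_n(s,t)-v_n(0,t)\big),\qquad v_\ell(s,0)\le G_{\ell,n+1}\,v_n(s,0).$$

We have $v_n(s,t)\ge v_n(s,0)\ge s_0(\lambda+1)^{-n}$, whereas $v_n(0,t)\le h_n=o(1)$ by (5). For large $\ell$ it follows that $F(s,t)\ge c\,v_\ell(s,0)\ge cs\,\omega$. The last inequality is Proposition 1(b).

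*Step 4: the upper bound on $B$.* Now let $v=v(s,0)$ and $D=\operatorname{diag}(\lambda/(1-v_i)^2)$. Put $w=s(D-A)^{-1}e_1$, $w_0=s$ and $\xi_i=w_i/v_i$, so that $\xi_0=1$. By (6),
$$B(s,t)\le w_\ell/s\le\xi_\ell\,\omega/s_0.\tag{7}$$

Multiply the equation for $w_i$ by $v_i$, multiply the equation for $v_i$ by $w_i$, and subtract. At every inner node this gives
$$\sum_{j\sim i,\ j\ne\ell+1}v_iv_j(\xi_j-\xi_i)=\frac{\lambda v_i^3\xi_i}{(1-v_i)^2}.$$
Sum this over the inner nodes on the receiver's side of the link $\{k,k+1\}$, where $k<\ell$. The left side becomes $v_kv_{k+1}(\xi_k-\xi_{k+1})$. So $\xi$ decreases along the spine, and for $k<n$,
$$v_kv_{k+1}(\xi_k-\xi_{k+1})\ge\xi_\ell\sum_{j=k+1}^nv_j^3.$$
Dividing by $v_kv_{k+1}$ and summing over $k$ gives
$$\xi_\ell\le\frac1S,\qquad S=\sum_{0\le k<j\le n}\frac{v_j^3}{v_kv_{k+1}}.$$
By (7), it suffices to show that $S\to\infty$ as $n\to\infty$, uniformly in $\ell$ and $s\in[s_0,1]$.

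*Step 5: divergence of $S$.* Suppose not, and pass to a pointwise convergent subsequence along which $S$ is bounded. The limit $v$ solves (1) away from node $0$ on the infinite caterpillar of the profile. It satisfies $v_0\ge s_0$ and $v_{k+1}\ge v_k/(\lambda+1)$. By Fatou's lemma,
$$S_\infty=\sum_{0\le k<j}\frac{v_j^3}{v_kv_{k+1}}<\infty.$$
Degrees are bounded, so the values $v_k$ with $k\ge1$ are bounded away from $1$. Below, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants independent of $k$.

Put $f_k=v_k/y_k$ and $I_k=y_ky_{k+1}(f_k-f_{k+1})$. Proposition 2 gives $f_k\asymp v_k$. From (1) and (2), for $k\ge1$,
$$I_{k-1}-I_k=y_kv_k^2\left(\frac{\lambda}{1-v_k}+\frac{r_k}{\lambda(\lambda+v_k)}\right)\asymp f_k^2.$$
Thus $I_k$ decreases. Its limit is $0$, since otherwise $f$ would become negative or unbounded. Hence $I_k>0$, the sequence $f$ decreases, and $\sum f_k^2<\infty$. In particular $f_k\to0$. Moreover,
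$$I_{k-1}^2-I_k^2\le2I_{k-1}(I_{k-1}-I_k)\lesssim(f_{k-1}-f_k)f_k^2\le f_{k-1}^3-f_k^3.$$
Summing gives $I_k^2\lesssim f_k^3$, that is, $f_k-f_{k+1}\lesssim f_k^{3/2}$. Therefore
$$\sum_{j>k}f_j^3\gtrsim\sum_{j>k}f_j^{3/2}(f_j-f_{j+1})\ge\int_0^{f_{k+1}}u^{3/2}\,du\gtrsim f_k^{5/2},$$
and so
$$S_\infty\gtrsim\sum_kf_k^{1/2}\gtrsim\sum_k\Big(1-\frac{f_{k+1}}{f_k}\Big).$$
The last series diverges because $f_k\to0$. This contradiction completes the proof. ∎

### Proposition 4

We construct a solution on an infinite caterpillar and then truncate it. Set $v_0=q$ and $v_{k+1}=t_kv_k$, where
$$t_0=\frac Zq-\frac{r_0}{\lambda+q},\qquad t_k=\frac{\lambda}{1-v_k}-\frac1{t_{k-1}}-\frac{r_k}{\lambda+v_k}\quad(k\ge1).$$
Take $r_k$ to be the largest nonnegative integer for which $t_k\ge\theta$. It exists because $Z/q\ge\theta$ and $\lambda-1/\theta=\theta$. Then $\theta\le t_k<\theta+1/\lambda<1$.

Give each leaf at spine node $k$ the value $\varphi(v_k)$. The resulting vector solves (1) away from the root, and the values of the root's neighbors sum to $Z$.

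Delete everything beyond spine node $M$, and let $u$ be the steady state with $u_0=q$. Put $u_{M+1}=0$. Since $v$ is a supersolution, $u\le v$, which gives the bound on non-root nodes.

Let $W_k=u_kv_{k+1}-v_ku_{k+1}$. For $1\le k\le M$,
$$W_k-W_{k-1}=u_kv_k\big(E_k(v_k)-E_k(u_k)\big)\ge0,$$
where $E_k(z)=\lambda/(1-z)-r_k/(\lambda+z)$ is increasing. Thus $0\le q(v_1-u_1)=W_0\le W_M\le v_Mv_{M+1}$. The right side tends to $0$, so a large $M$ suffices. ∎

## Appendix B. Proof of the threshold

### Theorem 1(a)

We use two published results.

- For $\lambda'\in(0,\lambda^*)\setminus\{\alpha_2,\alpha_3,\ldots\}$, there is a finite family $\mathcal G$ of connected graphs of spectral radius greater than $\lambda'$ such that every graph of spectral radius greater than $\lambda'$ contains a member of $\mathcal G$ as a subgraph [15, Theorem 1 and its proof].
- A connected graph with spectral radius in $(2,\lambda^*)$ is a tree of maximum degree $3$. Either it has exactly one node of degree $3$, or it is a path with a leaf attached to each of two distinct inner nodes [16], [17].

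For an admissible $\lambda'\ge\lambda$, let $q_0$ be the least steady-state value, at rate $\tau$, of any node in any member of $\mathcal G$. By Proposition 1, $q_0>0$, and a node in an unprotected copy of a member of $\mathcal G$ has value at least $q_0$. Let $0<q<q_0$.

*Case 1: $\lambda\notin\{\alpha_2,\alpha_3,\ldots\}$.* Take $\lambda'=\lambda$. Greedily build a maximal set $U$ whose induced graph contains no member of $\mathcal G$. This takes polynomial time. Nodes of $U$ have value $0$. Any other node would have value at least $q_0$ after joining $U$. So $U$ is an equilibrium.

*Case 2: $\lambda\in\{\alpha_2,\alpha_3,\ldots\}$.* Here $\lambda>2$. Consider trees of maximum degree $3$ whose branch nodes are either a single node or two adjacent nodes. Such a tree is specified by three or four arm lengths. By Dickson's lemma, in any infinite sequence of these trees some member is a subgraph of a later one. Their spectral radii therefore contain no infinite strictly decreasing sequence. Choose an admissible $\lambda'\in(\lambda,\lambda^*)$ such that none of these radii lies in $(\lambda,\lambda']$.

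Call $U$ *safe* if $v_i(U)\le q$ for all $i\in U$. Choose a safe $U$ of maximum size. Subject to that, minimize the number of induced links. Subject to both, minimize the number $\nu(U)$ of nodes in components that have a node of degree at least $3$.

Suppose that some $j\notin U$ has $v_j(U\cup\{j\})<q$. Let $Q$ be its component in $U\cup\{j\}$, and let $v$ be the steady state of $Q$. By maximality, $\max v>q$, so $\rho(Q)>\lambda$. Also $Q$ contains no member of $\mathcal G$: a copy through $j$ would give $v_j\ge q_0$, and any other copy would make $U$ unsafe. Hence $\rho(Q)\in(\lambda,\lambda']$, and $Q$ is a path with leaves attached at two nonadjacent nodes $z,z'$.

A node maximizing $v$ has degree greater than $\lambda$ by (1), so we may take it to be $z$. Then $z\ne j$. The components of $Q-z$ are paths and a tree with one branch node. By the choice of $\lambda'$, all have spectral radius at most $\lambda$. Thus $U'=(U\cup\{j\})\setminus\{z\}$ is safe and has the same size as $U$. Passing from $U$ to $U'$ changes the number of links by $\deg_Qj-3$. Minimality forces $j=z'$, and the two sets then have equally many links.

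Let $b$ and $b'$ count the path nodes beyond $z$ and beyond $z'$. We claim that $b>b'$. Otherwise the reflection $i\mapsto i'$ exchanging $z$ and $z'$ embeds the nodes closer to $z$ into the other half of $Q$. Since $v_z>q>v_{z'}$, the maximum $\sigma$ of $v_i/v_{i'}$ over these nodes exceeds $1$. Let $i$ attain it. Each neighbor $k$ of $i$ is in the same half, is the fixed midpoint, or equals $i'$. In all three cases $v_k\le\sigma v_{k'}$. Therefore
$$v_i\le\varphi\Big(\sigma\sum_{k\sim i'}v_k\Big)<\sigma v_{i'},$$
which is a contradiction and proves the claim.

Now $\nu(U)-\nu(U')=b-b'>0$, contrary to the choice of $U$. So no such $j$ exists, and $U$ is an equilibrium. ∎

### Theorem 1(b)

For $\lambda\ge7/3$ the statement follows from Theorem 2(a), proved in Appendix C. Let $\lambda^*<\lambda<7/3$, so that $1/3<\mu<1$.

*Step 1: a slightly supercritical hub.* Let $m\ge0$ be least such that $x'=T^m(1-\mu)>\mu$. Then $x'<(1+\mu)/2$. This follows from $\mu>1/3$ if $m=0$, and from (4) otherwise.

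If $m=0$, use channels without an extra leaf and give each hub $r=2$ leaves. If $m\ge1$, use an extra leaf at distance $m$ and give each hub $r=1$ leaf. In the second case $x'>\mu\ge1/2$, so the invariance of $y^2x(1-x)$ gives
$$\hat y_m^2=\frac{x'(1-x')}{\mu(1-\mu)}<1,$$
as required.

Follow $\hat y$ toward the hub using (3). In both cases the coordinate after the hub's leaves is $x'-\mu\in(0,\bar x)$. Apply Proposition 2 with a slightly larger $x_0$. For any sufficiently small $\sigma\in(0,q_0)$, we obtain a profile with
$$y_1+\hat y_1+r/\lambda=\lambda+\sigma.\tag{8}$$

Join the two infinite caterpillars at the hub. The sequences $\hat y$ and $y$, extended to the leaves, form a positive vector $Y\le1$ with $AY=\lambda Y+\sigma e_{\rm hub}$. Let $\chi$ decrease linearly from $1$ at the hub to $0$ at spine distance $n_0$, vanish beyond that, and agree on each leaf with its neighbor. Then
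$$\langle\chi Y,(A-\lambda)\chi Y\rangle=\sigma-\sum_{\text{links }ij}Y_iY_j(\chi_i-\chi_j)^2\ge\sigma-\frac2{n_0}.$$
This is positive for large $n_0$. So a finite connected piece around the hub has spectral radius greater than $\lambda$. Let $s_0>0$ be the hub's steady-state value in that piece.

*Step 2: the ring.* Apply Proposition 3 with this $s_0$ and with
$$\eta<\min\{cs_0,\ \sigma s_0/3,\ (1-\kappa)s_0^2\}.$$
Take $n$ and $\ell$ large enough for the piece from Step 1 to fit around a hub, within its two channels. Join three hubs in a cycle by three such channels, all oriented the same way.

Suppose that only hubs may invest, and give an investing hub the value $0$. An unprotected hub $i$ has $v_i\ge s_0$. By Proposition 1(c),
$$\Phi(v_i)=F(v_{i-1},v_i)+B(v_i,v_{i+1})\in[0,2\eta],\tag{9}$$
where indices refer to hubs modulo $3$ and $\Phi(s)=\psi(s)-r\varphi(s)-P(s)-R(s)$.

By Proposition 1(b), $\Phi(s)/s$ increases with slope at least $\lambda$. Hence all values of unprotected hubs, over all these profiles, lie within $\eta/s_0$ of each other. By (8) and Proposition 3(a), $\Phi(s)/s\ge\lambda s-\sigma-\eta$. Together with (9), this shows that all these values are less than $\sigma$.

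*Step 3: the price.* Let hub $3$ alone invest, and let $s_1,s_2$ be the values of hubs $1$ and $2$. Then
$$0\le\Phi(s_1)=B(s_1,s_2)\le\eta\omega<cs_0\omega\le F(s_1,s_2)=\Phi(s_2).$$
The function $\Phi$ is increasing where it is nonnegative, so $s_1<s_2$. Choose $q\in(s_1,s_2)$. Then $s_0<q<\sigma<q_0$.

Even when nobody invests, every non-hub node has value at most $\kappa(q+\eta/s_0)<q$. By monotonicity, none of them invests in an equilibrium. By monotonicity and rotational symmetry, an unprotected hub then has value at most $s_1<q$ if its predecessor invests, and at least $s_2>q$ otherwise. Each hub must therefore take the action opposite to its predecessor's. This is impossible on a ring of three. ∎

## Appendix C. Proofs of the hardness results

### Proposition 5

*Step 1: constants.* Since $\theta<4/7$ and $\lambda\ge7/3$, the number $\sigma=(\lambda-4\theta)/4$ is positive. Choose a profile with $y_1\le\theta+\sigma$, and use no extra leaf. Take $c$ and $\kappa$ from Proposition 3, enlarging $\kappa<1$ so that $\kappa\ge\theta+1/\lambda$. Set
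$$a=\frac{cq}2,\qquad K=\frac{2\lambda}{(1-q)^2},\qquad g_0=\frac{(1-\kappa)q}2,$$
and
$$L_-(p,b)=\frac{pa}{4K}-\frac{2b(1-p)}q,\qquad L_+(p,b)=\frac{3p}q-\frac{b(1-p)}{2K}.$$
Both functions increase in $p$. Put $b_2=a/2$, and choose in this order:

1. a rational $\pi_2\in(0,1/2)$ with $L_+(2\pi_2,b_2)<0<L_-(1-\pi_2,b_2)$;
2. a number $b_1\in(0,b_2)$ with $L_-(\pi_2,b_1)>0$;
3. a rational $\pi_1\in(0,\pi_2)$ with $L_+(\pi_1,b_1)<0$.

Let $\gamma>0$ be the least absolute value of these four quantities. Take a channel from Proposition 3 with $s_0=q/2$ and
$$\eta<\min\{b_1/4,\ \sigma q,\ q^2/2,\ q(1-q)/6,\ qg_0/3\}.$$

*Step 2: tuning.* Let hub $i$ have out-degree $d^+$ and in-degree $d^-$. Put $b=b_2$ if it is ordinary and $b=b_1$ if it is sensitive. Then
$$Z:=\psi(q)-d^+P(q)-d^-R(q)-b\omega\ge\lambda q-3(\theta+\sigma)q-\sigma q=\theta q.$$
Attach the tuner of Proposition 4 for this $Z$ and $\zeta=\eta\omega$. Let $Z_i(s)$ be the sum of the values of the root's neighbors in the tuner when the root is clamped at $s$. Define $\Lambda_i=Z_i+d^+P+d^-R$ and $\Phi_i=\psi-\Lambda_i$. By construction,
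$$b\omega\le\Phi_i(q)\le(b+\eta)\omega.\tag{10}$$

The function $\Lambda_i(s)$ is nondecreasing, and $\Lambda_i(s)/s$ is nonincreasing. So the difference quotient of $\Lambda_i$ between $s$ and $q$ lies between $0$ and $\Lambda_i(q)/q$, and $\Lambda_i(q)/q\le\lambda/(1-q)$ by (10). For $s\in[q/2,1)$ with $s\ne q$, this gives
$$q\le\lambda s\le\frac{\Phi_i(s)-\Phi_i(q)}{s-q}\le\frac{\lambda}{(1-s)(1-q)}.\tag{11}$$

*Step 3: values of hubs.* Say that a relay is *attached* to hub $i$ if it lies in its tuner or in a channel incident to it. Suppose that neither $i$ nor any relay attached to $i$ invests. By (10) and (11), $\Phi_i(q/2)\le\eta-q^2/2<0$.

Give $i$ the value $q/2$. Give its attached relays their steady-state values with $i$ clamped at $q/2$ and all other hubs at $0$. Give every other node the value $0$. This vector is a subsolution, so $v_i\ge q/2$.

Let $\mathcal E_i$ be the event that no relay attached to $i$, or to an in-neighbor of $i$, invests. Suppose that $\mathcal E_i$ holds and $i$ does not invest. With the value $0$ for investing hubs, Proposition 1(c) gives
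$$\Phi_i(v_i)=\sum_{j\to i}F(v_j,v_i)+\sum_{i\to j}B(v_i,v_j).\tag{12}$$
Each term $B$ lies in $[0,\eta\omega]$. A term $F$ is $0$ if $j$ invests. Otherwise it lies in $[a\omega,\omega]$, because then $v_j\ge q/2$. The right side of (12) is thus at most $3\omega$, and (11) yields
$$v_i\le q+3\omega/q\le\min\{(1+q)/2,\ q+g_0\}.\tag{13}$$
So the quotient in (11) lies in $[q,K]$ at $s=v_i$.

By (10) and (12), the number $(\Phi_i(v_i)-\Phi_i(q))/\omega$ lies in $[-2b,-b/2]$ if all in-neighbors invest, and in $[a/4,3]$ otherwise. Consequently,
$$\frac{v_i-q}{\omega}\in\begin{cases}[-2b/q,\ -b/(2K)]&\text{if all in-neighbors invest},\\[2pt] [a/(4K),\ 3/q]&\text{otherwise}.\end{cases}\tag{14}$$
This proves (b).

*Step 4: relays.* When nobody invests, (13) holds at every hub. By Propositions 3(a), 4 and 1(b), every relay then has value at most $\kappa(q+g_0)\le q-g_0$. By monotonicity this bound holds in every profile. Hence (a) holds for any $\varepsilon<g_0$.

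*Step 5: mixed strategies.* In an $\varepsilon$-equilibrium, an action that is worse than the other by at least $g>0$ has probability at most $\varepsilon/g$. So each relay invests with probability at most $\varepsilon/g_0$. The event $\mathcal E_i$ involves at most $N_0$ relays, where $N_0$ does not depend on the digraph. Choose a rational $\varepsilon\in(0,g_0)$ with
$$N_0\varepsilon/g_0\le\gamma\omega/2,\qquad\varepsilon\le\pi_1\gamma\omega/2.$$

Let $V_i$ be the expected cost to hub $i$ of not investing. The event $\mathcal E_i$ is independent of the hubs' actions. Conditioning on it changes $V_i$ by at most $1-\Pr[\mathcal E_i]\le\gamma\omega/2$. Therefore (14) gives
$$L_-(\hat p_i,b)-\frac\gamma2\le\frac{V_i-q}{\omega}\le L_+(\hat p_i,b)+\frac\gamma2.$$
In each of the four cases in (c), the indicated action is thus better by at least $\gamma\omega/2$. The other action has probability at most $\pi_1$. ∎

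### Theorem 2

For fixed $\tau$ and $q$, the construction of Proposition 5 uses finitely many fixed trees. It therefore runs in polynomial time, produces graphs of bounded degree and preserves planarity.

*Parts (a) and (b).* Label all hubs ordinary. By Proposition 5(a) and (c), in a pure $\varepsilon$-equilibrium no relay invests, and a hub is unprotected exactly when none of its in-neighbors is. In other words, the unprotected hubs form a kernel of the reversed digraph. Conversely, by Proposition 5(a) and (b), every such kernel gives a pure equilibrium.

A directed triangle has no kernel, which proves (a). Deciding whether a kernel exists is NP-complete for planar digraphs with in-degrees and out-degrees at most $2$ and total degrees at most $3$ [12]. This proves (b).

*Part (c).* An instance of Pure-Circuit consists of variables, each of which is the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ subject to these rules.

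- NOT negates its input if that input is $0$ or $1$.
- NOR outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- PURIFY has one input and two outputs. At least one output is $0$ or $1$. If the input is $0$ or $1$, both outputs equal it.

Finding a solution is PPAD-complete even when each variable has in-degree and out-degree $(1,1)$, $(2,1)$ or $(1,2)$ in the digraph with arcs from gate inputs to gate outputs [11, Corollary 2.3].

Make each variable an ordinary hub, and keep the arcs of the NOT and NOR gates. For each PURIFY gate, subdivide one of its two arcs with a new ordinary hub and the other with a new sensitive hub. The degree bounds are preserved.

Given an $\varepsilon$-equilibrium, assign hub $i$ the value $1$ if $p_i\ge1-\pi_1$, the value $0$ if $p_i\le\pi_1$, and $\bot$ otherwise.

If all inputs of an ordinary hub have value $0$, then $\hat p_i\le2\pi_2$, so the hub has value $1$. If some input has value $1$, then $\hat p_i\ge1-\pi_2$, so the hub has value $0$. The NOT and NOR gates are therefore satisfied.

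Consider a PURIFY gate with input $j$. If $j$ has value $0$ or $1$, both new hubs negate it, and the two outputs negate it again. Whatever the value of $j$, the sensitive hub has value $0$ if $p_j\ge\pi_2$, and the new ordinary hub has value $1$ if $p_j<\pi_2$. So at least one output is $0$ or $1$. The assignment therefore solves the instance. ∎

## References

[1] S. Trajanovski, Y. Hayel, E. Altman, H. Wang and P. Van Mieghem, "Decentralized protection strategies against SIS epidemics in networks," arXiv:1409.1730, 2014.

[2] P. Van Mieghem, J. Omić and R. Kooij, "Virus spread in networks," *IEEE/ACM Trans. Netw.*, vol. 17, 2009.

[3] A. Lajmanovich and J. A. Yorke, "A deterministic model for gonorrhea in a nonhomogeneous population," *Math. Biosci.*, vol. 28, 1976.

[4] J. Aspnes, K. Chang and A. Yampolskiy, "Inoculation strategies for victims of viruses and the sum-of-squares partition problem," *J. Comput. Syst. Sci.*, vol. 72, 2006.

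[5] V. S. A. Kumar, R. Rajaraman, Z. Sun and R. Sundaram, "Existence theorems and approximation algorithms for generalized network security games," *Proc. ICDCS*, 2010.

[6] S. Saha, A. Adiga and A. K. S. Vullikanti, "Equilibria in epidemic containment games," *Proc. AAAI*, 2014.

[7] A. R. Hota and S. Sundaram, "Game-theoretic vaccination against networked SIS epidemics and impacts of human decision-making," arXiv:1703.08750, 2017.

[8] M. Klimm and M. J. Stahlberg, "Complexity of equilibria in binary public goods games on undirected graphs," arXiv:2301.11849, 2023.

[9] C. Papadimitriou and B. Peng, "Public goods games in directed networks," *Games Econ. Behav.*, vol. 139, 2023.

[10] J. Do Dinh and A. Hollender, "Tight inapproximability of Nash equilibria in public goods games," arXiv:2402.14198, 2024.

[11] A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos, "Pure-Circuit: Strong inapproximability for PPAD," arXiv:2209.15149, 2022.

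[12] A. S. Fraenkel, "Planar kernel and Grundy with $d\le3$, $d_{out}\le2$, $d_{in}\le2$ are NP-complete," *Discrete Appl. Math.*, vol. 3, 1981.

[13] A. J. Hoffman, "On limit points of spectral radii of non-negative symmetric integral matrices," in *Graph Theory and Applications*, Lecture Notes in Math. 303, Springer, 1972.

[14] J. B. Shearer, "On the distribution of the maximum eigenvalue of graphs," *Linear Algebra Appl.*, vol. 114/115, 1989.

[15] Z. Jiang and A. Polyanskii, "Forbidden subgraphs for graphs of bounded spectral radius, with applications to equiangular lines," arXiv:1708.02317, 2017.

[16] D. Cvetković, M. Doob and I. Gutman, "On graphs whose spectral radius does not exceed $(2+\sqrt5)^{1/2}$," *Ars Combin.*, vol. 14, 1982.

[17] A. E. Brouwer and A. Neumaier, "The graphs with spectral radius between 2 and $\sqrt{2+\sqrt5}$," *Linear Algebra Appl.*, vol. 114/115, 1989.

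[18] M. Terraneo, M. Peyrard and G. Casati, "Controlling the energy flow in nonlinear lattices: A model for a thermal rectifier," *Phys. Rev. Lett.*, vol. 88, 094302, 2002.
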